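# Local and approximate determination of possible causal effects with latent variables via adjustment

Claude

*Autonomous unpublished manuscript*

**Keywords:** Causal effects; Latent confounders; Partial ancestral graph; Covariate adjustment; Approximation scheme

## Abstract

A partial ancestral graph (PAG) generally leaves several values possible for the effect of X on Y. We study the values that are identifiable by covariate adjustment in some causal graph consistent with a given PAG on d vertices, assuming no selection bias. The known time bounds for finding them are exponential in d.

We prove that the problem is local. If X and its neighbours have degree at most Δ, there are O(Δ·2^Δ) possible effects, and adjustment sets for all of them can be found in time O(Δ·2^Δ·d⁴). This needs no parametric assumption, and the count is tight up to a constant factor.

For dense PAGs we consider Gaussian data generated by a well-conditioned DAG of bounded degree, with any number of variables hidden. Deciding whether some possible effect is negative is then NP-hard. Nevertheless, given the PAG, the whole set can be approximated to any fixed accuracy in polynomial time from O(log d) samples.

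## 1. Introduction

Observational data usually determine a causal graph only up to Markov equivalence, and equivalent graphs can disagree about an effect. Maathuis et al. [1] therefore proposed to report the set of possible effects. Their method, IDA, assumes that there are no latent confounders. It scales to thousands of variables for two reasons. It is local, since a treatment with Δ neighbours has at most 2^Δ possible effects. It is also consistent in sparse Gaussian models with more variables than samples.

With latent confounders, the equivalence class consists of maximal ancestral graphs (MAGs) [2] and is represented by a PAG [3]. Malinsky and Spirtes [4] enumerate MAGs on a part of the PAG whose size is not bounded in terms of the degree. Wang et al. [5] avoid this enumeration and find all effects identifiable by adjustment in time O(5^d·d⁶). They also accelerate their method with new orientation rules, but give no polynomial bound for sparse PAGs. They show that the edge marks at X do not determine the effect, so the argument behind IDA fails.

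Other work addresses different questions. Guo and Perković [6] enumerate effects without latent variables. Frot et al. [7] remove a few pervasive confounders before applying IDA. Bellot [8] bounds effects that are not identified. Fixing a few edge marks and completing the PAG is not an obvious remedy either, since complete orientation under general background knowledge is NP-hard [9].

This paper asks whether the two properties that make IDA scalable survive latent confounding. Throughout, the PAG is given and there is no selection bias. As in [5], the target consists of the effects identifiable by adjustment, so it need not contain the true effect otherwise. There are three contributions.

1. **Locality.** Every possible effect obtained by adjustment is generated by a subset of a single neighbourhood, that of X or of one neighbour of X (Theorem 2). At maximum degree Δ, the largest number of possible effects is Θ(Δ·2^Δ) (Theorems 2 and 3). Latent confounding thus raises the bound for IDA by only a factor of order Δ.
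2. **Approximation on arbitrary PAGs.** Suppose the data are Gaussian with bounded condition number, and the relevant regressions are well approximated by coefficients of ℓ₁ norm at most L. Then the set can be found within Hausdorff distance ε in time 2^{Õ(L²/ε)}·poly(d), from poly(L, 1/ε)·log d samples (Theorem 4). This covers every marginal of a well-conditioned DAG of bounded degree (Corollary 1).
3. **Hardness.** For those marginals, the exact problem is NP-hard. Under the gap exponential time hypothesis, the exponent L²/ε in Theorem 4 is optimal up to a logarithmic factor (Theorem 5).

## 2. Preliminary

### 2.1. Ancestral graphs

We use the standard terminology of [2, 3]. Adj, Pa, An and De denote neighbours, parents, ancestors and descendants. Each vertex is its own ancestor and descendant. A set is *ancestral* if it contains all its ancestors. A path that is m-connecting given Z lies among the ancestors of Z and of its endpoints.

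A *collider path* is a path whose interior vertices are all colliders. A path ⟨x, q₁, …, q_k, u, v⟩ with k ≥ 1 is *discriminating for u* if x and v are non-adjacent and each q_i is a collider on it and a parent of v.

Fix a PAG 𝒫 on d vertices, and call the MAGs in its class *members*. Members have only directed and bidirected edges. A mark of 𝒫 is a circle exactly when members disagree on it, and ∗ stands for any mark. We use five published facts.

**Fact 1** (Spirtes and Richardson [10]). Members have the same adjacencies and unshielded colliders. If a path is discriminating for u in two members, then u is a collider on it in both or in neither.

**Fact 2** (Zhao et al. [11]; see [5, Lemma 10]). Take a collider path in a member such that no proper subset of its vertices forms a collider path with the same endpoints. Then it is a collider path in 𝒫.

**Fact 3** (Zhang [3, Lemma A.1]). If a ∗→ b ∘–∗ c in 𝒫, then a ∗→ c in 𝒫.

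**Fact 4** (Zhang [3, Theorem 2]). Turn every ∘→ into →, and orient the ∘–∘ edges as a DAG without unshielded colliders. The result is a member.

**Fact 5** (Zhang and Spirtes [12, Lemma 1]). Replacing u → v by u ↔ v in a member gives a member if:

- (a) there is no other directed path from u to v;
- (b) c → u implies c → v, and c ↔ u implies c → v or c ↔ v;
- (c) no discriminating path for u ends with u, v.

### 2.2. Possible causal effects

Let f be a positive density that satisfies the m-separations of 𝒫. For a set N not containing X or Y, adjustment for N gives

ψ(N) = ∫ f(y | x, n) f(n) dn.

Directly from this formula,

ψ(N ∪ E) = ψ(N) if X ⊥ E | N or Y ⊥ E | X, N.  (1)

For a member M, let T(M) consist of X and the vertices joined to X by a bidirected path inside An({X,Y}, M). Put

W(M) = (T(M) ∪ Pa(T(M), M)) ∖ {X}.

This is the set D-SEP of [5], computed after deleting the edges out of X. Call M *adjustable* if X ∈ An(Y, M) and W(M) contains no descendant of X.

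Suppose X ∈ An(Y, M). Wang et al. [5, Theorem 1] prove that some DAG represented by M has an observed adjustment set exactly when M is adjustable, and that W(M) is then such a set. Their target is therefore the following.

**Definition 1.** The set CE(𝒫) of *possible effects* consists of ψ(W(M)) for all adjustable members M. It also contains the *null effect* f(y) if X ∉ An(Y, M) for some member M.

## 3. The local method

Sec. 3.1 describes members by vertex orders. Sec. 3.2 uses this description to extend a small seed to an adjustment set. Sec. 3.3 shows that local seeds suffice. The proofs are in Sec. 3.4.

### 3.1. Admissible orders

**Definition 2.** A vertex v ∈ S is a *possible sink* of S if:

- 𝒫 has no edge v → c with c ∈ S;
- the vertices c ∈ S with v ∘–∗ c are pairwise adjacent.

A total order ≺ is *admissible* if each v is a possible sink of {u : u ⪯ v}. A set is *closed* if it is an initial segment of an admissible order.

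By Fact 1, every topological order of a member is admissible. Hence the ancestral sets of members are closed.

Conversely, define a graph M_≺ on the skeleton of 𝒫. Each edge has an arrowhead at its later endpoint. At its earlier endpoint it has an arrowhead if 𝒫 does, and a tail otherwise. Initial segments of ≺ are ancestral in M_≺.

**Proposition 1.** *If ≺ is admissible, then M_≺ is a member.*

**Lemma 1.** *Every set I has a least closed superset cl(I), computable in time O(d³). Intersections of closed sets are closed. The sets of any chain of closed sets are initial segments of one admissible order.*

**Remark 1.** Sink elimination goes back to Dor and Tarsi [13], and Lemma 1 is the usual shelling argument for convex geometries [14]. Proposition 1 uses the strategy of [5, Lemma 7], which starts from Fact 4 and applies Fact 5 repeatedly.

### 3.2. Feasible sets and their hulls

Say that a *points into* R if a ∗→ r in 𝒫 for some r ∈ R. For a set N not containing X, define three sets.

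- K(N) consists of X and the endpoints of all paths X ∗→ v₁ ↔ ⋯ ↔ v_k in 𝒫 with k ≥ 1 and all v_i ∈ N.
- ∂(N) is the set of vertices that point into K(N).
- A(N) = cl(N ∪ {X,Y}).

All three increase with N.

**Definition 3.** A set N not containing X or Y is *feasible* if N and N ∪ {X} are closed and

∂(N) ∩ A(N) ⊆ N ∪ {X}.

For a set I not containing X or Y, start from F = I ∪ {X} and repeat

F ← cl( F ∪ (∂(F∖{X}) ∩ A(F∖{X})) )

until F stops changing. The *hull* of I is h(I) = F∖{X}. It increases with I and is computable in time O(d⁴).

**Theorem 1.**

1. *CE(𝒫) consists of ψ(N) for all feasible N, together with the null effect if X ∉ cl({Y}).*
2. *If I ⊆ N and N is feasible, then h(I) is feasible and I ⊆ h(I) ⊆ N.*

### 3.3. The algorithm and its complexity

> **Algorithm 1: Local set determination**
>
> 1. If X ∉ cl({Y}), report the null effect.
> 2. For each B ∈ Adj(X) ∪ {X} and each I ⊆ Adj(B)∖{X,Y}, compute h(I). If it is feasible, report it as an adjustment set.

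**Theorem 2.** *The effects given by Algorithm 1 form exactly CE(𝒫). If X and its neighbours have degree at most Δ ≥ 1, the algorithm runs in time O(Δ·2^Δ·d⁴), and*

|CE(𝒫)| ≤ (Δ+2)·2^{Δ−1} + 1.

**Theorem 3.** *For every Δ ≥ 4 there are a PAG of maximum degree Δ and a Gaussian distribution faithful to it with at least ⌊Δ/2⌋·(2^{Δ−3} − 1) distinct possible effects.*

**Remark 2.** The set h(I) may be large and reach far from X. Only the choice that determines its value is local. As in [5], the time bound covers finding the sets, not evaluating the integrals. The closest earlier idea is the critical vertex of Wang and Zhou [15], which links ambiguity in adjustment to a common child of the vertices on a collider path; see also [5, Lemma 11]. Theorem 2 shows that one vertex is adjacent to all the choices needed for a given effect.

### 3.4. Proof

#### 3.4.1. Proof of Lemma 1

A possible sink of S is a possible sink of every subset of S that contains it. Start with all vertices and delete possible sinks outside I until none is left. Let C be the remaining set. Order C by restricting any admissible order, and append the deleted vertices in reverse. This order is admissible, so C is closed.

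Let S ⊇ I be an initial segment of an admissible order. If C ⊄ S, the last vertex of C in this order lies outside S and is a possible sink of C. It could then have been deleted. Hence C = cl(I). Closure under intersection follows.

For a chain ∅ = S₀ ⊆ ⋯ ⊆ S_k ending in the full vertex set, order each S_{i+1}∖S_i by an admissible order that has S_i as an initial segment. Concatenate these orders. No vertex gains a predecessor, so the result is admissible.

For the time bound, store at each vertex the number of remaining edges and pairs that violate Definition 2. Each deletion takes O(d²) time to process. ∎

#### 3.4.2. Proof of Proposition 1

**Lemma 2.** *Let ⟨x, q₁, …, q_k, u⟩ with k ≥ 1 be a collider path in 𝒫. Let v lie off this path and be adjacent to u but not to x. If some member has q_i → v for all i, then 𝒫 has no circle at u on the edge to v.*

*Proof.* We show by induction on j that q_j → v in every member. The path ⟨x, q₁, …, q_j, v⟩ is an unshielded triple or is discriminating in every member. By Fact 1, q_j is always a non-collider on it, which gives q_j → v.

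So ⟨x, q₁, …, q_k, u, v⟩ is discriminating in every member. If u is always a collider on it, the mark at u is always an arrowhead. Otherwise each member has u → v or u → q_k → v, and the mark is always a tail. ∎

Call a nonempty set *linked* if it is connected by the bidirected edges of 𝒫 between its vertices.

**Lemma 3.** *Let R be linked, w ∈ R and c ∉ R, and suppose 𝒫 has no bidirected edge between R and c. Assume that in 𝒫 either*

1. *w ∘–∗ c, or*
2. *w → c and w ←∗ z ∘–∗ c for some z ∉ R.*

*If a points into R, lies outside R and differs from c and z, then a ∗→ c in 𝒫.*

*Proof.* Take a path a = a₀ ∗→ a₁ ↔ ⋯ ↔ a_k = w with a₁, …, a_k ∈ R. In case 2, put a_{k+1} = z.

Let i ≥ 1, and suppose each of a_i, …, a_k has an edge to c with no arrowhead at its own end. This holds for i = k. We claim that a_{i−1} ∗→ c.

If a_i ∘–∗ c, this is Fact 3. Otherwise a_i → c. Let l > i be least with a_l ∘–∗ c. Lemma 2, applied to ⟨a_{i−1}, …, a_l⟩, shows that a_{i−1} is adjacent to c. Since members are ancestral, a_{i−1} ∗→ a_i → c forces an arrowhead at c.

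If i > 1, the edge a_{i−1} ∗→ c is not bidirected, so the argument continues with i − 1. It ends with a₀ ∗→ c. ∎

**Lemma 4.** *Let ≺ be admissible, and let Q ≠ ∅ be connected by bidirected edges of M_≺. There is a linked set R ⊆ Q such that every vertex that is later than all of Q and points into Q also points into R.*

*Proof.* Use induction on |Q|. Let z be the last vertex of Q. Let Q₁, …, Q_m be the bidirected components of Q∖{z} in M_≺, with linked sets R_i ⊆ Q_i given by induction. By the definition of M_≺, z points into each Q_i, and hence into each R_i.

Let R₀ be the union of {z} and those R_i that have a bidirected edge to z in 𝒫. It is linked. Each remaining R_i contains a vertex w_i with z ∘→ w_i, since admissibility excludes a tail at z. A vertex later than z that points into Q points into R₀ or into a remaining R_i.

Write R ≤ R′ if every vertex later than z that points into R also points into R′. It suffices to show that any two of these sets are comparable, because a greatest one then satisfies the lemma. Note that 𝒫 has no bidirected edge between different Q_i.

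Case 1 of Lemma 3, with w = z and c = w_i, gives R₀ ≤ R_i. For two remaining sets, w_i and w_j are adjacent by admissibility at z. Their edge is not bidirected, so we may assume it has no arrowhead at w_i. Lemma 3, with w = w_i and c = w_j, gives R_i ≤ R_j. ∎

*Proof of Proposition 1.* Orient the ∘–∘ edges according to ≺. Two earlier ∘–∘ neighbours of a vertex are adjacent, and their edge is ∘–∘ by Fact 3. So Fact 4 applies and gives a member M₀. If ≺₀ is a topological order of M₀, then M₀ = M_{≺₀}.

Transform ≺₀ into ≺ by adjacent swaps. First move the ≺-last vertex to the end, then move the next one to its place, and so on. Every intermediate order is admissible: the moving vertex is a possible sink of the unplaced vertices, and the other vertices only lose predecessors.

Consider a swap that moves u past v, and suppose the current graph G is a member. We have u ≺₀ v and v ≺ u. An edge u → v in 𝒫 would contradict the admissibility of ≺. An edge v → u, v ∘→ u or v ∘–∘ u would be v → u in M₀, contradicting u ≺₀ v. If u and v are non-adjacent, or u ↔ v in 𝒫, the graph does not change.

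The remaining case is u ∘→ v, where the swap replaces u → v by u ↔ v. We check the conditions of Fact 5.

(a) This holds because u and v are consecutive.

(b) Let c ∗→ u in G. If this arrowhead is in 𝒫, then c ∗→ v by Fact 3. Otherwise c precedes u and u ∘–∗ c. Admissibility after the swap then makes c adjacent to v, so again c ∗→ v in G. If c → u, then c → v because G is ancestral.

(c) Suppose ⟨x, q₁, …, q_k, u, v⟩ is discriminating in G. Put Q = {q₁, …, q_k}. These vertices are parents of v, so they precede u. By Lemma 2, it suffices to find a collider path of 𝒫 from x to u with nonempty interior in Q.

If x and u are non-adjacent, take a shortest collider path of G from x to u with interior in Q, and apply Fact 2. If they are adjacent, (b) forces u → x in G. Then x and u are both later than Q, and both point into Q. Lemma 4 gives the path. ∎

#### 3.4.3. Proof of Theorem 1

A set N not containing X or Y *fits* a member M if:

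- N and N ∪ {X} are ancestral in M;
- no bidirected path inside An(N ∪ {X,Y}, M) joins X to a vertex outside N ∪ {X}.

**Lemma 5.** *If N fits M, then W(M) ⊆ N and ψ(N) = ψ(W(M)). If also X ∉ An(Y, M), then ψ(N) = f(y).*

*Proof.* Put S = An(N ∪ {X,Y}, M), and let T ⊆ N ∪ {X} be the bidirected component of X in S. We first prove:

(∗) For u ∈ T, every path from u to Y that starts with an arrowhead at u is blocked by (N ∪ {X})∖{u}.

An open such path lies in S. Let b be its first vertex outside N ∪ {X}. The interior vertices before b are conditioned on, so they are colliders. The edge reaching b has an arrowhead at b because N ∪ {X} is ancestral. So the path is bidirected up to b, and b ∈ T. This contradiction proves (∗).

Suppose N ⊄ An({X,Y}, M). Choose v ∈ N∖An({X,Y}, M) with no child in S.

- If v ∈ T, then (∗) gives v ⊥ Y | X, N∖{v}.
- If v ∉ T, then v ⊥ X | N∖{v}. Indeed, an open path would lie in N ∪ {X}, where neither endpoint has a child. Its interior vertices would be colliders, so it would be bidirected.

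By (1), deleting v preserves ψ, and N∖{v} still fits M. We may therefore assume that N ⊆ An({X,Y}, M).

Now T = T(M) and W(M) ⊆ N. A path from X to N that is open given W(M) stays in N ∪ {X} and starts with an arrowhead at X. By induction along it, each interior vertex lies in W(M), is a collider, and hence lies in T. So its endpoint is in W(M). Thus X ⊥ N∖W(M) | W(M), and (1) gives ψ(N) = ψ(W(M)).

Finally, let X ∉ An(Y, M). A path from X to Y that starts with a tail contains a collider that is a descendant of X. This collider is not an ancestor of N. Together with (∗), this gives X ⊥ Y | N, so ψ(N) = f(y). ∎

**Lemma 6.** *Let N be an initial segment of an admissible order ≺, with X ∉ N. Suppose M_≺ has a bidirected path from X to v ∉ N with interior in N. If the interior is nonempty or X ≺ v, then v ∈ ∂(N).*

*Proof.* If the interior is empty and X ≺ v, then v ∗→ X in 𝒫. Otherwise X and v both point into the interior. By Lemma 4, they point into one linked set R ⊆ N. Then R ⊆ K(N). ∎

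*Proof of Theorem 1.* By Proposition 1, some member has X ∉ An(Y) exactly when X ∉ cl({Y}).

Let N be feasible. Take any admissible order with initial segments N, N ∪ {X} and A(N). By Lemma 6 and feasibility, N fits M_≺. By Lemma 5, either M_≺ is adjustable with effect ψ(N), or X ∉ An(Y, M_≺) and ψ(N) is null. In both cases ψ(N) ∈ CE(𝒫).

Conversely, let M be adjustable and put N = An(Y, M)∖De(X, M). The sets N, N ∪ {X} and An(Y, M) are ancestral, hence closed, and so A(N) ⊆ An(Y, M). Also K(N) ⊆ T(M) and W(M) ⊆ N. Therefore

∂(N) ∩ A(N) ⊆ W(M) ∪ {X} ⊆ N ∪ {X}.

So N is feasible. It fits M, and Lemma 5 gives ψ(N) = ψ(W(M)).

For part 2, monotonicity and the feasibility of N keep every iterate F inside N ∪ {X}. The final F is closed, and so is h(I) = F ∩ N. The stopping rule gives the remaining condition of Definition 3. ∎

#### 3.4.4. Proof of Theorem 2

**Lemma 7.** *Let N ⊆ N′ be feasible sets that contain the same neighbours of X, and let ψ(N) ≠ ψ(N′). Then ∂(N) meets N′∖N, and some vertex B is adjacent to every vertex of*

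Z = K(N) ∪ ∂(N) ∪ (N ∩ Adj(X)).

*Proof.* Write A = A(N). Use Lemma 1 and Proposition 1 to choose two members of the form M_≺:

- G, with initial segments N, N′, N′ ∪ {X} and A(N′);
- G₀, with initial segments N, N ∪ {X} and A.

*Choice of B.* As in the proof of Theorem 1, N′ fits G. By Lemma 5, N does not. Both N and N ∪ {X} are ancestral in G, since N′∖N contains no neighbour of X. So G has a bidirected path from X, with interior in N, to a vertex of An(A, G) outside N ∪ {X}. If this path is a single edge, its endpoint lies outside N′ and is later than X. By Lemma 6, the set

S = (∂(N) ∩ An(A, G)) ∖ (N ∪ {X})

is nonempty. Feasibility of N gives S ∩ A = ∅. Since An(A, G) ⊆ A(N′), feasibility of N′ gives S ⊆ N′∖N. This proves the first claim.

Take a shortest directed path v = v₀ → ⋯ → v_m in G from S to A, and put B = v₁. Since N ∪ {X} is ancestral, B ∉ N ∪ {X}. By minimality, B ∉ S. Hence B ∉ ∂(N), and so B ∉ Z.

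*The edge between v and B.* The chosen path has no chords, because G is ancestral and the path is shortest. Only its last vertex lies in A, so G₀ has v_{m−1} ←∗ v_m. Its interior vertices are unshielded non-colliders. By Fact 1, the arrowhead propagates backwards along the path in G₀. Thus G has v → B, whereas G₀ has v ←∗ B.

*Adjacency.* The following statements hold in both G and G₀, with the same edges.

- K(N) is connected by bidirected edges.
- Every vertex of Z∖K(N) has an edge into K(N).
- Every edge between t ∈ K(N) and B is t → B.

The last statement holds because B does not point into K(N) and is later than t. For t = X, this uses the fact that a neighbour of X outside N is outside N′.

Choose w ∈ K(N) with v ∗→ w in 𝒫. Suppose some x ∈ Z is not adjacent to B. Then x ≠ v, and the two graphs share a collider path ⟨x, …, w, v⟩ with interior in K(N), where possibly x = w. Start this path at its last vertex that is not adjacent to B, and append B.

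In both graphs, the result is an unshielded triple or a discriminating path for v. In G, v is a non-collider on it. In G₀, v is a collider, because w ∈ A and v ∉ A. This contradicts Fact 1. ∎

*Proof of Theorem 2.* By Theorem 1, every reported effect is possible. For the converse, let N′ be feasible, and start with I = N′ ∩ Adj(X).

While ψ(h(I)) ≠ ψ(N′), apply Lemma 7 to N = h(I), and add to I a vertex of ∂(N) ∩ (N′∖N). Since h and ∂ are increasing, all the vertices added so far lie in ∂(N). The original vertices lie in N ∩ Adj(X). Hence the entire enlarged set I lies in Adj(B), for the vertex B supplied at this step. Also B ∈ Adj(X), since X ∈ K(N).

The set I grows strictly inside N′, so the process stops. Algorithm 1 examines the final I and reports a set with effect ψ(N′). It examines at most 2^Δ + Δ·2^{Δ−1} seeds in total, which gives both bounds. ∎

#### 3.4.5. Proof of Theorem 3

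Let m = ⌊Δ/2⌋. For j ≤ m and l ≤ Δ − 3, take the DAG with edges

X → C_j, X → B_j, C_j → B_j, B_j → Y, V_{jl} → C_j, V_{jl} → B_j.

Its maximum degree is Δ. Let 𝒫 be its PAG.

Fix j and a nonempty set S of indices l. First make X → C_j bidirected. Then, for each l ∈ S, make V_{jl} → C_j and V_{jl} → B_j bidirected, in this order.

Conditions (a) and (b) of Fact 5 are immediate at each step. For an edge into C_j, condition (c) holds because no neighbour of its other endpoint is a parent of C_j. For an edge into B_j, it holds because every vertex with an edge into a parent of B_j is adjacent to B_j.

The resulting member is adjustable, with W(M) = {C_j} ∪ {V_{jl} : l ∉ S}. In the original DAG, give V_{jl} → B_j weight b_{jl}, and set all other weights and all noise variances to one. The coefficient of X in the regression of Y on X and W(M) is

2m − 1 − (Σ_{l∈S} b_{jl}) / (1 + |S|).

Different pairs (j, S) therefore give different rational functions of the model parameters. For generic parameters their values are distinct and the distribution is faithful [16]. There are m(2^{Δ−3} − 1) such pairs. ∎

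## 4. Approximate method for dense PAGs

A sparse causal system can have a dense PAG. For example, a latent chain with one observed child per vertex has degree three, but its PAG is complete. This section places no restriction on 𝒫.

Let the observed variables be Gaussian with unit variances and nonsingular covariance matrix Σ. As in [1], we summarize an effect by its slope. Write

c(I, U) = Cov(X, U | I) and β(N) = c(N, Y) / c(N, X).

By Theorem 1, the set ℰ of possible slopes consists of β(N) for feasible N, together with 0 if X ∉ cl({Y}). A set is an *ε-approximation* of ℰ if each point of either set is within ε of the other set. It then gives the minimum, the maximum and the least absolute value of ℰ within ε.

### 4.1. The approximation scheme

We regard centred variables as vectors, with covariance as inner product. Let Π_N be the projection onto the span of N.

**Definition 4.** The instance is *(L, η)-compressible* if, for each feasible N and each U ∈ {X,Y}, there are coefficients a_V with

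Σ_{V∈N} |a_V| ≤ L and ‖Π_N U − Σ_{V∈N} a_V V‖ ≤ η.

Let 0 < σ ≤ 1 satisfy c(N, X) ≥ σ² for all feasible N, and let λ be the largest eigenvalue of Σ. Given 0 < ε ≤ 1 and L ≥ 1, set

θ = εσ³/8, δ = θ/(7L), s = ⌈107L²/θ⌉.

The algorithm uses estimates ĉ of the partial covariances.

> **Algorithm 2: Approximate set determination**
>
> Report 0 if X ∉ cl({Y}). Then call Search(∅).
>
> Search(I):
>
> 1. If h(I) is not feasible, return.
> 2. If |ĉ(I,V)| ≤ 2δ for all V ∈ h(I)∖I, report ĉ(I,Y)/ĉ(I,X).
> 3. If |I| < s, call Search(I ∪ {V}) for each V ∉ I ∪ {X,Y} with |ĉ(I,V)| > 2δ.

**Theorem 4.** *Suppose the instance is (L, √θ)-compressible, and |ĉ(I,U) − c(I,U)| ≤ δ for all U and all sets I of at most s covariates. Then Algorithm 2 returns an ε-approximation of ℰ using*

min{d, λ/δ²}^s · poly(d)

*arithmetic operations. For 0 < α < 1, sample partial covariances from O(L⁴ε⁻³σ⁻⁹ log(d/α)) independent observations have this accuracy with probability at least 1 − α.*

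For bounded λ and 1/σ, the running time is 2^{O((L²/ε) log(2L/ε))}·poly(d). No regression uses more than s covariates, however large the adjustment sets are.

**Corollary 1.** *Fix D and κ. Consider a linear Gaussian DAG of degree at most D whose full correlation matrix has condition number at most κ. Hide any variables other than X and Y. Given the PAG of the d remaining variables, an ε-approximation of ℰ can be computed with probability at least 1 − α from poly(1/ε)·log(d/α) samples. This takes 2^{poly(1/ε)}·poly(d) operations on the sample covariance matrix.*

**Remark 3.** The depth bound s adapts the analysis of orthogonal greedy approximation [17]. Corollary 1 uses the decay of inverses of sparse matrices [18]. Theorem 1 makes these tools applicable, since it places a feasible set between a greedy seed and every feasible set that contains the seed.

### 4.2. Lower bounds

The gap exponential time hypothesis (Gap-ETH) [19] concerns 3-CNF formulas with n variables and O(n) clauses. It states that, for some constant fraction, no 2^{o(n)}-time algorithm distinguishes satisfiable formulas from those in which every assignment violates that fraction of the clauses.

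**Theorem 5.** *Let the input be a PAG and a rational covariance matrix faithful to it.*

1. *Deciding whether ℰ contains a negative number is NP-hard, even for the models of Corollary 1 with suitable fixed D and κ.*
2. *Under Gap-ETH, no algorithm ε-approximates ℰ on all (L, 0)-compressible instances with λ ≤ 2 and σ² ≥ 1/2 in time 2^{o(L²/ε)}·poly(input size). This holds even for L = 1, and also for a sufficiently small fixed ε.*

Without hidden variables, the PAG of such a model has degree at most D, and Theorem 2 solves the problem in polynomial time. The hardness in part 1 therefore comes from the latent variables.

### 4.3. Proof

#### 4.3.1. Proof of Theorem 4

Let I ⊆ N with N feasible, and let μ bound |c(I,V)| for all V ∈ N. We claim that

|c(I,U) − c(N,U)| ≤ 2Lμ + θ for U ∈ {X,Y}.  (2)

Put g = Π_N X − Π_I X. Then ⟨g,V⟩ = c(I,V) for V ∈ N, and c(I,U) − c(N,U) = ⟨g, Π_N U⟩. Compressibility gives

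|⟨g, Π_N U⟩| ≤ Lμ + √θ·‖g‖ ≤ Lμ + (θ + ‖g‖²)/2.

For U = X the left side is ‖g‖², so ‖g‖² ≤ 2Lμ + θ. Substituting this bound proves (2).

*Accuracy.* Suppose |I| ≤ s and |ĉ(I,V)| ≤ 2δ for all V ∈ N∖I. Then (2) holds with μ = 3δ, so

|ĉ(I,U) − c(N,U)| ≤ 7Lδ + θ = 2θ.

By Cauchy–Schwarz, |β(N)| ≤ 1/σ. Hence

|ĉ(I,Y)/ĉ(I,X) − β(N)| ≤ 2θ(1 + 1/σ)/(σ² − 2θ) ≤ 8θ/σ³ = ε.  (3)

Taking N = h(I) shows that every reported value is within ε of ℰ.

*Coverage.* Fix a feasible N. Starting from I₀ = ∅, build a sequence as follows. Among the V ∈ N∖I_j with |ĉ(I_j,V)| > 2δ, add one that maximizes |c(I_j,V)|. Stop when there is none. By Theorem 1, every h(I_j) is feasible and lies in N. If the sequence has at most s steps, Algorithm 2 follows it and reports a value at its end. By (3), that value is within ε of β(N).

To count the steps, put e_j = c(I_j,X) − c(N,X) ≥ 0. Adding V reduces e_j by

c(I_j,V)² / Var(V | I_j) ≥ c(I_j,V)² > δ².

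While e_j ≥ 2θ, inequality (2) gives a vertex V ∈ N with |c(I_j,V)| ≥ e_j/(4L) > 3δ. This vertex is eligible, so e_{j+1} ≤ e_j − e_j²/(16L²). Thus 1/e_j grows by at least 1/(16L²) per step, and this phase has at most 8L²/θ + 1 steps. At most 2θ/δ² = 98L²/θ steps follow. The total is at most s.

*Running time.* We have Σ_V c(I,V)² ≤ λ·c(I,X) ≤ λ. Each branch has |c(I,V)| > δ, so a node has at most min{d, λ/δ²} children. Each node takes poly(d) operations.

*Sample size.* With n observations, the unbiased sample partial covariance given I is distributed as an average of n − |I| − 1 independent products of centred Gaussian pairs [20, Sec. 4.3]. These pairs have variances at most one and covariance c(I,U). By Bernstein's inequality, the error exceeds δ with probability at most 2·exp(−Ω((n−s−1)δ²)). A union bound over at most d^{s+2} pairs (I,U) gives the stated sample size. ∎

#### 4.3.2. Proof of Corollary 1

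Let Ω be the inverse of the full correlation matrix. Its spectrum lies in [ω/κ, ω], where ω = ‖Ω‖. Its graph is contained in the moral graph, which has degree at most D². We have λ ≤ κ and may take σ² = 1/κ.

Fix N and U ∈ {X,Y}, and let H consist of all variables outside N, including the hidden ones. The coefficient vector of Π_N U is −Ω_{NH}(Ω_{HH})⁻¹e_U. Replace the inverse by

ω⁻¹ Σ_{j<r} (Id − Ω_{HH}/ω)^j.

The new vector has Euclidean norm at most κ and differs from the old one by at most κe^{−r/κ}. It is supported within distance r of U. So the instance is (L, η)-compressible with

L = κ(D²+1)^{r/2} and η = κ^{3/2}e^{−r/κ}.

Taking r = ⌈κ ln(κ^{3/2}/√θ)⌉ gives L = poly(1/ε). Now apply Theorem 4. ∎

#### 4.3.3. Proof of Theorem 5

There are constants D₀ and 0 < γ < 1 for which the following problem is NP-hard [21, 22]. Given a graph with m vertices and degree at most D₀, and a number 0 ≤ k ≤ D₀m, distinguish a maximum cut of at least k from one of at most k − γm. The reductions from gap 3-SAT have linear size, so Gap-ETH excludes time 2^{o(m)}.

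Following Alon and Naor [23], form a matrix R with one column per vertex and two rows, e_u − e_v and e_v − e_u, per edge uv. The maximum of xᵀRy over 0/1 vectors is the maximum cut.

*The covariance matrix.* Introduce one covariate for each row and each column. Let J be the symmetric matrix with off-diagonal blocks R and Rᵀ. Fix a rational constant 0 < μ ≤ γ/(72D₀³), and let 0 < ω ≤ 1/(10√(D₀m)) be rational. Define Σ with unit diagonal as follows.

- The covariates have covariance matrix C = Id − μJ + E. Here E is symmetric, has absolute row sums at most μ², and vanishes on the diagonal and between row and column covariates.
- X has covariance ω with each row covariate and 0 with each column covariate. The reverse holds for Y.
- Cov(X,Y) = ω²μ(k − γm/2).

Then ‖Σ − Id‖ ≤ 1/3. The absolute row sums of C − Id are at most 3D₀μ ≤ 1/24. Hence all regressions of X or Y on covariates have coefficients of ℓ₁ norm less than 2ωD₀m.

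Let x and y indicate the rows and columns in a set N. Expand (C_{NN})⁻¹ in a Neumann series. The terms of order at least two have total norm at most 18D₀²μ², and ‖x‖‖y‖ ≤ D₀m. Therefore

c(N,Y) = ω²μ(k − γm/2 − xᵀRy + ξ), with |ξ| ≤ γm/4.

If the maximum cut is at least k, some β(N) is at most −ω²μγm/4. If it is at most k − γm, every β(N) is at least ω²μγm/4.

*Faithfulness.* Let Γ_{ij} = 2^{−|i−j|}, and replace Σ by

Σ_ζ = (1 − 2ζ)Σ + ζ(Γ + Id).

The inverse P of any principal submatrix of Γ is positive definite and tridiagonal, with negative entries beside the diagonal. Hence (Id + P)⁻¹ has only positive entries. Since (P⁻¹ + Id)⁻¹ = Id − (Id + P)⁻¹, no partial correlation vanishes at ζ = 1/2.

Each minor that determines a partial correlation of Σ_ζ is thus a nonzero polynomial in ζ, with rational coefficients of polynomial bit length. By Cauchy's root bound, a suitable ζ = 2^{−poly(m)} is a root of none of them. We take it small enough to preserve the bounds above, with 1/5 in place of 1/4 and with λ ≤ 2 and σ² ≥ 1/2.

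Now Σ_ζ is faithful to the complete PAG, in which all marks are circles and every set of covariates is feasible. So ℰ consists of 0 and all the β(N). An ε-approximation with ε = ω²μγm/15 distinguishes the two cases.

*Part 2.* Take E = 0. The choice ω = 1/(10D₀m) gives L = 1 and ε = Θ(1/m). The choice ω = Θ(m^{−1/2}) gives L = O(√m) and allows a fixed ε. In both cases L²/ε = O(m).

*Part 1.* We generate Σ_ζ by a DAG in which all observed variables are sinks. The latent variables have unit variance and form the following independent groups.

- For each R_{ij} ≠ 0, a source has edges of weights −R_{ij}√μ and √μ to row i and column j. One more source, with two weights of equal magnitude, supplies Cov(X,Y).
- A binary tree of depth t = ⌈log₂(D₀m)⌉ has edges of weight 1/4, directed away from its root. The root is a parent of X, and each row covariate has its own leaf as a parent, all with weight μ. A second tree serves Y and the column covariates.
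- A chain with weights 1/2 has one observed child per vertex, attached with weight √ζ.

The trees give ω = μ²4^{−t} and a matrix E with absolute row sums at most μ² Σ_{l≥1} 2^{l−1}16^{−l} < μ². Multiply the weights from the first two groups into the observed variables by √(1−2ζ). Choose the noise variances of the observed variables to make their variances one. Their covariance matrix is then Σ_ζ.

The degrees are bounded, and all noise variances lie in [1/2, 1]. The weight matrix among the latent variables has norm at most 1/2, and the remaining weights form a matrix of bounded norm. So the full correlation matrix has bounded condition number. ∎

## 5. Conclusion

Given a PAG without selection bias, the effects identifiable by adjustment are governed by local choices. At degree Δ there are at most O(Δ·2^Δ) of them, and this order is attained. When hidden variables make the PAG of a well-conditioned, bounded-degree Gaussian system dense, deciding whether a possible effect is negative is NP-hard. The set can still be approximated to any fixed accuracy in polynomial time from logarithmically many samples.

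The results are theoretical, and the constants of Algorithm 2 have not been optimized. Two questions remain. The first is how to obtain similar guarantees when the PAG contains estimation errors. The second is which non-Gaussian models admit an approximation scheme, since Theorem 1 already supplies the graphical part for every positive density.
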